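# Causal Inference at the Parametric Rate under Interference and Latent Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how accurately a causal effect can be learned from one trajectory of $N$ interfering units, observed for $T\le N$ steps in the presence of latent confounders. We use the model of Paschalidis, Daskalakis and Shah, a Markov chain of Ising models whose external fields have an unknown low-rank part. Their error bound has order $\sqrt{\log T/T}$, however large $N$ is. We show that once $T$ exceeds a power of $\log N$, the effect can be estimated at the rate $1/\sqrt{NT}$, up to logarithms. This rate would be optimal even if the confounders were observed. For designs with overlap or staggered cohorts, it holds for incoherent time factors of any strength, including factors too weak to detect. For strong factors, it holds for every identifying design and is attained in polynomial time. We also prove lower bounds. A horizon of order $\log N$ is necessary in general, the minimax rate without incoherence is $1/T$, and just beyond the assumed range of interference no estimator is uniformly consistent.

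## 1 Introduction

Classical causal inference assumes that units do not affect one another and that all confounders are recorded. In a study of vaccination across counties, both assumptions fail. Infections cross county lines, and unrecorded local conditions drive both uptake and mortality.

Paschalidis, Daskalakis and Shah [1] gave guarantees for a sequential model containing both difficulties. Outcomes at each step follow an Ising model, and the confounders form a low-rank matrix. They fit the model by maximum pseudo-likelihood estimation (MPLE) and simulate counterfactuals from the fit. On bounded-degree networks with $N\ge T$, their error bound for the causal effect is $O(\sqrt{\log T/T})$.

This bound does not improve with the population size, although panels usually have far more units than periods. Their case study has $N=3014$ and $T=115$. Can a large population compensate for a short horizon?

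There are three obstacles.

- Each unit's latent features are learned only to accuracy $T^{-1/2}$. In a nonlinear model, these errors leave a bias that does not average out over units. This is the incidental parameter problem [2].
- A latent factor may be too weak to estimate.
- Under interference, every counterfactual mean depends on the features of the whole network, and units cannot be split into independent samples.

**Contributions.** We show that a polylogarithmic horizon overcomes all three. The table gives the error for the causal effect, up to logarithms, under the assumptions of Section 2.

| Confounders | Design | Error | Source |
|---|---|---|---|
| rank $k$ | any | $T^{-1/2}$ | [1] |
| rank $k$ | overlap or cohorts | $T^{-1}$, optimal | Theorems 2, 4 |
| incoherent, any strength | overlap or cohorts | $(NT)^{-1/2}$, optimal | Theorems 2, 4 |
| incoherent, any strength | any | $N^{-1/2}$ | Theorem 2 |
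| strong | any | $(NT)^{-1/2}$, optimal, polynomial time | Theorems 3, 4 |

The main tool is a procedure that we call *sequential division*. It halves the remaining bias with each new block of periods, and it needs no independence between units.

### 1.1 Related Works

**Causal Inference under Outcome Interference.** The Markov random field approach is due to Tchetgen Tchetgen, Fulcher and Shpitser [3]. Bhattacharya and Sen [4, 5] study estimation and computation for one time step with observed confounders. The closest work is [1], whose guarantee supplies our initial estimate.

**Panels with Latent Factors.** For nonlinear factor models without interference, $\sqrt{NT}$ inference is available when the factors are strong and $N\asymp T$ [6, 7]. Zhu [8] and Armstrong, Weidner and Zeleneev [9] allow weak factors in linear models. Our use of weights with small operator norm follows [9].

**Higher-Order Bias Correction.** Sequential division is related to higher-order influence functions [10], higher-order orthogonality [11], and Taylor expansion with sample splitting [12]. For panels with unit effects, Bonhomme, Jochmans and Weidner [13] allow $N=o(T^q)$ for any fixed $q$. Beyhum, Dhaene, Pakel and Weidner [14] correct average effects to unbounded order for independent units. Here the order grows with $N$, the units interact, and the time factors are unknown.

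## 2 Setup

**Model.** Unit $i$ at time $t$ has an outcome $x_{it}\in\{\pm1\}$, an intervention $z_{it}\in\{\pm1\}$, and a latent field $\alpha_{it}$. We condition on $A=(\alpha_{it})$, on $Z=(z_{it})$, and on the observed initial state $x^{(0)}$. As in [1], the outcome vectors form a Markov chain with

$$p(x^{(t)}\mid x^{(t-1)})\propto\exp\Big(\sum_i(\alpha_{it}+\beta z_{it}+\eta x_{i,t-1})x_{it}+\xi\sum_{i<j}\gamma_{ij}x_{it}x_{jt}\Big).$$

The matrix $\Gamma=(\gamma_{ij})$ is known and symmetric, with zero diagonal. Write $\vartheta=(\xi,\eta,\beta)$ and $\theta=(A,\vartheta)$. We observe one trajectory generated under $\theta^*$. A star always denotes evaluation at $\theta^*$.

**Causal Estimands.** For two fixed intervention patterns, the generalized treatment effect is

$$\mathrm{GTE}(\mathbf z_1,\mathbf z_0)=\frac1{NT}\sum_{i,t}\big(\mathbb E[x_{it}\mid\mathrm{do}(\mathbf z_1)]-\mathbb E[x_{it}\mid\mathrm{do}(\mathbf z_0)]\big).$$

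**Conditions for Identification, Estimation.** Fix known constants $k,B,\mu\ge1$ and $\kappa,\nu\in(0,1)$.

**Assumption 1.** $\operatorname{rank}A^*\le k$, $\max_{i,t}|\alpha^*_{it}|\le B$, and $|\beta^*|\le B$.

**Assumption 2.** $\max_i\sum_j|\gamma_{ij}|=1$, $\|\Gamma\|_F^2\ge\nu N$, and $|\xi^*|+|\eta^*|\le1-\kappa$.

**Assumption 3.** $\|Z-M\|_F^2\ge\nu NT$ for every matrix $M$ of rank at most $2k$.

Let $\Theta$ be the resulting parameter set. These are the conditions of the causal guarantee in [1], in the regime $\|\Gamma\|_F^2\asymp N$ where that guarantee is strongest. Assumption 3 is the identification condition of [1], made uniform over $A^*$.

**Definition 1.** The design $Z$ is *standard* if one of the following holds.

- *Overlap:* some $W_0\in[-1,1]^{N\times T}$ has $\|W_0\|_{\rm op}\le\sqrt N/\nu$ and $\langle W_0,Z\rangle\ge\nu NT$.
- *Cohorts:* the singular value $\sigma_{2k+1}(Z)$ is at least $\nu\sqrt{NT}$.

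Set $\varepsilon_Z=(NT)^{-1/2}$ for standard designs, and $\varepsilon_Z=N^{-1/2}$ otherwise.

Overlap holds with high probability if treatments are independent given the confounders, with probabilities bounded away from $0$ and $1$: take $W_0=(Z-\mathbb EZ)/2$. These probabilities need not be known, since a valid $W_0$ can be found from $Z$. The cohort condition covers staggered adoption with $2k+2$ cohorts of size $\Omega(N)$ whose adoption dates are $\Omega(T)$ apart.

**Definition 2.** A subspace of $\mathbb R^T$ is *incoherent* if its orthogonal projector has diagonal entries at most $\mu/T$. The matrix $A^*$ is *incoherent* if its row space is. It is *strong* if $\sigma_k(A^*)\ge\nu\sqrt{NT}$.

Incoherence says that no factor is concentrated on a few periods. It restricts neither the unit features nor the singular values.

## 3 Main Results: Learning Algorithm, Guarantees

**Corrected Statistics.** The local field is $h_{it}=\alpha_{it}+\beta z_{it}+\xi(\Gamma x^{(t)})_i+\eta x_{i,t-1}$. The MPLE minimizes $\varphi(\theta)=\sum_{i,t}(\log\cosh h_{it}-x_{it}h_{it})$. Define

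$$y_{it}=x_{it}-\tanh h_{it},\qquad s_{it}=\tfrac12x_{it}\big(1+e^{-2x_{it}h_{it}}\big),\qquad s'_{it}=\frac{\partial s_{it}}{\partial h_{it}}=-e^{-2x_{it}h_{it}}.$$

Given the past and the other outcomes at time $t$, each of $y^*_{it}$, $s^*_{it}$ and $1+s'^*_{it}$ has mean zero. For a functional $F(\theta)$, put

$$\Psi^F(\theta)=F(\theta)+\langle\nabla_AF(\theta),s(\theta)\rangle.\tag{1}$$

Then $\Psi^F(\theta^*)$ is unbiased for $F(\theta^*)$, and its gradient in $A$ has mean zero. Our task is to evaluate this statistic at the unknown $A^*$.

**Sequential Division.** Suppose first that the time factors and $\vartheta^*$ are known. Write the statistic as a function $f_0(E)$ of the error $E$ in a pilot estimate of the unit features, and divide:

$$f_0(E)=f_0(0)+\langle g_1(E),E\rangle.$$

A fresh block of periods gives an observable function $R_1(E)$ that is nearly constant and, at the true error, has mean $E$. Replacing the last factor $E$ by $R_1(E)$ adds only centered noise. It leaves the function $f_1=\langle g_1,R_1\rangle$, whose gradient bound is half that of $f_0$. We repeat this $\log_2N$ times and output $\sum_jf_j(0)$.

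**Unknown Time Factors.** The procedure is accurate simultaneously for all candidate subspaces that contain the true one. We choose a subspace whose answer is stable when any other candidate is added to it, in the spirit of Lepski's method [15]. This avoids estimating weak factors.

Below, $N\ge3$ and $L=\log N$. The constants $c,C$ depend only on $k,B,\mu,\kappa,\nu$.

**Theorem 1.** *Let Assumptions 1–3 hold and $L^C\le T\le N$. There is an estimator such that $|\hat\vartheta-\vartheta^*|\le L^C\varepsilon_Z$ with probability at least $1-N^{-2}$.*

**Estimating Causal Estimand.** The next theorem is our main result.

**Theorem 2.** *Under the conditions of Theorem 1, fix any $\mathbf z_0,\mathbf z_1$. There are estimators of $\mathrm{GTE}(\mathbf z_1,\mathbf z_0)$ whose error, with probability at least $1-N^{-2}$, is at most*

*(a) $L^C\varepsilon_Z$, if $A^*$ is incoherent;*

*(b) $L^C(\varepsilon_Z+1/T)$, with no further condition on $A^*$.*

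**Theorem 3.** *Under the conditions of Theorem 1, suppose that $A^*$ is strong. A randomized polynomial-time algorithm estimates both $\vartheta^*$ and $\mathrm{GTE}(\mathbf z_1,\mathbf z_0)$ within $L^C/\sqrt{NT}$, with probability at least $1-N^{-2}$. The design need not be standard.*

**Lower Bounds.** By *risk* we mean the minimax expected absolute error for $\mathrm{GTE}(\mathbf 1,-\mathbf 1)$.

**Theorem 4.**

*(a) For every design, the risk is at least $c/\sqrt{NT}$, even if $A^*$ is known.*

*(b) For every design, the risk over $\Theta$ is at least $c/T$.*

*(c) If half of the units are never treated, the risk is at least $e^{-CT}$, even if the confounders are constant in time.*

*(d) Let $\xi^*=1+\kappa$, $\eta^*=0$ and $T\le N$. For all large $N$ there is a regular network, with degree depending only on $\kappa$, such that the following holds. If every unit has a treated neighbor at every step, the risk is at least $c$, even if all entries of $A^*$ are equal.*

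The designs in (c) and (d) can have overlap: fix the treatment of a suitable half of the units and randomize the rest. So none of the conditions on incoherence, horizon and interference in Theorem 2(a) can be dropped.

## 4 Limitations

The powers of $\log N$ are large, and the results give no numerical guarantee at the size of the case study in [1]. The estimators in Theorems 1 and 2 search over exponentially many subspaces. We do not know whether polynomial time is possible for weak factors. We also do not know whether $N^{-1/2}$ is optimal for weak factors under nonstandard designs. We prove no limit distribution, and we do not cover networks with $\|\Gamma\|_F^2=o(N)$.

## 5 Conclusion

Under weak outcome interference and a standard design, incoherent low-rank confounding costs only logarithmic factors in the estimation of causal effects. A polylogarithmic number of periods suffices to obtain the benefit of the whole population, even when the confounders themselves cannot be recovered.

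## A Preliminaries

We write $\tilde O(a)$ for a quantity bounded by $CL^Ca$. We assume $L^{C_0}\le T\le N$, where $C_0$ is chosen after all other constants. Thus $N$ is large and $\tilde O(T^{-1/2})$ is small. "W.h.p." means with probability $1-O(N^{-5})$.

The norms $\|\cdot\|_{\max}$ and $\|\cdot\|_1$ are entrywise, and $|\cdot|$ is Euclidean. The pairing $\langle\cdot,\cdot\rangle$ is bilinear, and $\circ$ is the entrywise product. Neighborhoods of parameter sets are complex and taken in the maximum norm. The *grid* is $N^{-20}\mathbb Z$.

**Fact 1** ([1], Theorem 1 and the proof of Lemma 3). *Enlarge $\Theta$ by replacing $B$ with any fixed larger constant. W.h.p., every $\theta$ in this set with $\varphi(\theta)\le\varphi(\theta^*)+cN\log T$ satisfies*

$$\|A-A^*\|_F\le C\sqrt{NL},\qquad|\vartheta-\vartheta^*|\le C\sqrt{L/T}.\tag{2}$$

Let $\mathcal A$ be the set of real $\theta$ with $|\xi|+|\eta|\le1-\kappa/2$. Let $\delta_{it}(f)$ be the largest change in $f$ caused by flipping $x_{it}$. The next lemma is proved in Appendix G.

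**Lemma 1.** *Fix any intervention pattern. In (a) and (b), let $\theta\in\mathcal A$.*

*(a) One can write $x^{(t)}=\Phi_t(x^{(t-1)})$ with independent random maps $\Phi_t$. For some $\ell=O(L)$, the event $\mathcal E$ that every composition of $\ell$ consecutive maps is constant has probability at least $1-N^{-10}$.*

*(b) For every real function $f$ of the trajectory, $f-\mathbb Ef$ is sub-Gaussian with variance proxy $C\sum_{i,t}\delta_{it}(f)^2$.*

*(c) Let $M_t(\theta)$ be the mean of $\sum_ix_{it}$ when the chain starts from $x^{(0)}$ at time $\max(t-\ell,0)$. It extends holomorphically to the $c$-neighborhood of $\mathcal A$, where $|M_t|\le2N$. Put $\rho=c/(8L)$. On the $2\rho$-neighborhood, $\|\nabla_AM_t\|_{\max}\le C$ and $|\nabla_\vartheta M_t|\le CN$.*

Call a random $N\times T$ matrix $Y$ *noise* if, for every fixed $G$, the variable $\langle G,Y\rangle$ is centered and sub-Gaussian with scale $\tilde O(\|G\|_F)$. Suppose that $Y$ is centered and that the array $(\delta_{ju}(Y_{it}))$ has bounded row and column sums. Then Lemma 1(b) and Schur's test show that $Y$ is noise with scale $O(\|G\|_F)$. This applies to $y^*$, $s^*$ and $1+s'^*$.

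Call a family *small* if it is deterministic and has $\exp(\tilde O(T))$ members. Bounds on its members are understood to be uniform. By a net and a union bound, w.h.p. throughout a small family of pairs $(G,Y)$,

$$\|Y\|_{\rm op}=\tilde O(\sqrt N),\qquad\langle G,Y\rangle=\tilde O(\sqrt T\,\|G\|_F).\tag{3}$$

Let $\mathcal K=\{\theta\in\mathcal A:\|A\|_{\max}\le B',\ |\beta|\le B'\}$, for a large constant $B'$.

**Definition 3.** Let $\Psi=\sum_{t,t'}\Psi_{tt'}(\theta;x)$. Suppose that each term is holomorphic on the $\rho$-neighborhood of $\mathcal K$, is real for real $\theta$, and uses outcomes only at times in $[t-\ell,t]\cup[t'-\ell,t']$. We call $\Psi$ *orthogonal* if every partial sum $\Psi_J$, for $J\subseteq[T]^2$, satisfies:

(i) $\|\nabla_A\Psi_J\|_{\max}=\tilde O(1)$ and $|\nabla_\vartheta\Psi_J|=\tilde O(NT)$ on that neighborhood;

(ii) $\nabla_A\Psi_J(\theta^*)$ is noise.

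Sums over one time index are included by using only terms with $t=t'$. For example, $\varphi$ is orthogonal.

Apply Cauchy's estimate to (i), in directions whose entries have modulus one. On the $\rho/2$-neighborhood, every row of the symmetric matrix $\nabla_A^2\Psi_J$ then has $\ell_1$ norm $\tilde O(1)$. Hence its operator norm is $\tilde O(1)$. The mixed second derivatives are $\tilde O(1)$, and those in $\vartheta$ are $\tilde O(NT)$. With $\mathfrak d=\|A-A^*\|_F+\sqrt{NT}|\vartheta-\vartheta^*|$, we obtain

$$\begin{aligned}\|\nabla_A\Psi_J(\theta)-\nabla_A\Psi_J(\theta^*)\|_F&=\tilde O(\mathfrak d),\\ \Psi(\theta)-\Psi(\theta^*)-\langle\nabla\Psi(\theta^*),\theta-\theta^*\rangle&=\tilde O(\mathfrak d^2).\end{aligned}\tag{4}$$

**Lemma 2.** *Let $F=\sum F_{tt'}$ be deterministic. Suppose that $F_{tt'}$ depends only on $\vartheta$ and the columns of $A$ in $(t-\ell,t]\cup(t'-\ell,t']$, and is real for real $\theta$. If the terms are holomorphic and (i) holds on the $2\rho$-neighborhood of $\mathcal K$, then $\Psi^F$ is orthogonal.*

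*Proof.* Apply (1) term by term. Then

$$\nabla_A\Psi^F_J=(\nabla_A^2F_J)s+\nabla_AF_J\circ(1+s').$$

The second-derivative bounds above, applied to $F_J$, give (i). At $\theta^*$, the display applies deterministic operators of norm $\tilde O(1)$ to two noise matrices. This gives (ii). ∎

## B Sequential Division

### B.1 Construction

Put $\lambda=L^{-26}$. A *frame* consists of a set $\mathcal T\subseteq[T]$ and a matrix $V\in\mathbb R^{T\times d}$, with $d\le2k$ and rows $v_t$, such that

$$|\mathcal T^c|=\tilde O(1),\qquad\sum_{t\in\mathcal T}v_tv_t^\top=I,\qquad\max_t|v_t|^2\le\lambda.$$

Fix a frame, a value of $\vartheta$, and an orthogonal statistic $\Psi$.

**Blocks.** Let $q=\lceil\log_2N\rceil$ and $m=q+3$. Cut $[T]$ into intervals of length $2\ell+2$, the last possibly shorter, and give each interval one of $m$ colors. Let $J_a$ be the set of times of color $a$. Let $I_a$ be the set of times in $\mathcal T$ whose interval and its neighbors all have color $a$. We require

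$$\Sigma_a:=\sum_{t\in I_a}v_tv_t^\top\succeq\frac{I}{2m^3}\quad\text{for every }a.\tag{5}$$

A uniformly random coloring has $\mathbb E\Sigma_a\succeq m^{-3}I$. It also has $\mathbb E\|\Sigma_a-\mathbb E\Sigma_a\|_F^2\le C\ell\lambda$, because intervals more than two apart contribute independently. By Chebyshev's inequality, (5) fails with probability $O(L^8\lambda)<1/2$. Fix a valid coloring for each frame, independently of the data.

Split $\Psi$ into the $m^2$ pieces $\Psi_J$ with $J=J_a\times J_{a'}$. For each piece, choose $q+1$ colors other than $a,a'$, and relabel them $0,\dots,q$.

**Pilot.** For each unit $i$, set $\alpha_{it}=v_t\cdot u$. Let $\hat u_i$ minimize $\sum_{t\in I_0}(\log\cosh h_{it}-x_{it}h_{it})$ subject to $\|Vu\|_{\max}\le B'$. Stack these rows into $\hat U$.

**Block scores.** Put $K=L^5$ and $r_j=(4(q-j)+1)K$. For $1\le j\le q$ and $e\in\mathbb C^d$, let

$$R_{ji}(e)=e+\Sigma_j^{-1}\sum_{t\in I_j}v_ts_{it},\qquad\text{evaluated at }\alpha_{it}=v_t\cdot(\hat u_i+e).$$

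If $\max_{|e|\le r_0}|R_{ji}(e)|>K$, replace $R_{ji}$ by the zero function. Let $R_j(E)$ be the matrix with rows $R_{ji}(E_i)$.

**Division.** Define

$$f_0(E)=\Psi_J((\hat U+E)V^\top,\vartheta),\qquad g_j(E)=\int_0^1\nabla f_{j-1}(\tau E)\,d\tau,\qquad f_j(E)=\langle g_j(E),R_j(E)\rangle.$$

These are defined for $\max_i|E_i|\le r_0$, since $\sqrt\lambda\,r_0=O(L^{-7})$. The output for this piece is $\sum_{j<q}f_j(0)$. Let $\mathcal D[\Psi]$ be the sum of the outputs over all pieces. It is observable and linear in $\Psi$.

### B.2 Guarantee

A *target* is a matrix $A^\circ=U^\circ V^\top$ with $(A^\circ,\vartheta)\in\mathcal K$, such that $D=A^\circ-A^*$ and $\Delta=\vartheta-\vartheta^*$ satisfy

$$|\Delta|+\max_{i,\ t\in\mathcal T}|D_{it}|\le CL/\sqrt T.$$

Put

$$\mathrm{err}=|\Delta|+\max_i\frac1{\sqrt T}\sum_{t\in\mathcal T}|v_t||D_{it}|.$$

Then $\mathrm{err}\le CL/\sqrt T$ and $\|D\|_F=\tilde O(\sqrt N)$.

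**Proposition 1.** *W.h.p., throughout any small family of frames, values of $\vartheta$, targets and orthogonal statistics,*

$$\mathcal D[\Psi]=\Psi(A^\circ,\vartheta)+\tilde O\big(\sqrt{NT}+N\sqrt T\,\mathrm{err}\big),\tag{6}$$

$$\Psi(A^\circ,\vartheta)=\Psi(\theta^*)+\nabla_\vartheta\Psi(\theta^*)\cdot\Delta+\tilde O\big(T+\|D\|_F^2+N\sqrt T|\Delta|\big).\tag{7}$$

*Proof.* Equation (7) follows from (4), with (3) applied to $G=D$. It suffices to prove (6) for one piece.

*Step 1: Few rows are atypical.* Let $Y\in\{y^*,s^*,1+s'^*\}$. A net and a union bound show that w.h.p. every set $S$ of rows satisfies

$$\|Y_S\|_{\rm op}^2\le C(T+|S|L).\tag{8}$$

Consider the vectors $w\in\mathbb R^T$ with entries $\mathbf 1_{I_j}(t)v_{tl}$ or $\lambda^{-1/2}\mathbf 1_{I_j}(t)v_{tl}v_{tl'}$. There are $O(L)$ of them, each of norm at most one. Let $n_i$ be the largest value of $|Y_iw|$ over these $Y$ and $w$. Call row $i$ *typical* if $n_i\le L$.

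For a given $(Y,w)$, the set $S=\{i:|Y_iw|>L\}$ satisfies $|S|L^2\le C(T+|S|L)$. Hence there are $O(T/L)$ atypical rows in total. By (8) again, their values $n_i^2$ sum to $\tilde O(T)$.

*Step 2: The pilot and the block scores.* By (5), the pilot loss is $cL^{-3}$-strongly convex. Its gradient at $u_i^\circ$ is $O(n_i+\sqrt T\,\mathrm{err})$. Therefore

$$|\hat u_i-u_i^\circ|\le CL^3(n_i+L).\tag{9}$$

Let $E_i^\circ=u_i^\circ-\hat u_i$ if this vector has norm at most $K$, and let $E_i^\circ=0$ otherwise. Typical rows fall in the first case. The matrix $E^\circ$ depends only on the data used in block $0$.

Let $\zeta_j$ have rows $\zeta_{ji}=\Sigma_j^{-1}\sum_{t\in I_j}v_ts^*_{it}$. Take a typical $i$ and $|e|\le r_0$, and put $b=e-E_i^\circ$. Taylor's formula gives

$$s_{it}=s^*_{it}+s'^*_{it}\,v_t\cdot b+O\big(|v_t|^2|b|^2+|D_{it}|+|\Delta|\big).$$

Write $s'^*=-1+(1+s'^*)$. The term $-1$ cancels $b$ in the definition of $R_{ji}$. So, before any replacement,

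$$|R_{ji}(e)-E_i^\circ-\zeta_{ji}|\le CL^3\big(\sqrt\lambda L|b|+\sqrt\lambda|b|^2+\sqrt T\,\mathrm{err}\big).\tag{10}$$

Since $|b|=O(L^6)$, we get $|R_{ji}(e)|\le CL^4<K/2$. Thus typical rows are never replaced.

For typical rows, use (10) with $b=0$. For atypical rows, $|R_{ji}(E_i^\circ)-E_i^\circ-\zeta_{ji}|\le2K+CL^3n_i$. Step 1 now gives

$$\|R_j(E^\circ)-E^\circ-\zeta_j\|_F=\tilde O\big(\sqrt T+\sqrt{NT}\,\mathrm{err}\big).\tag{11}$$

*Step 3: Contraction.* Let $G_j=\sup\{\|\nabla f_j(E)\|_F:\max_i|E_i|\le r_j\}$. By (9), every parameter at which $f_0$ evaluates $\Psi_J$ has $\mathfrak d=\tilde O(\sqrt N)$. Since $\nabla f_0=(\nabla_A\Psi_J)V$ and $\|V\|_F=\tilde O(1)$, (3) and (4) give $G_0=\tilde O(\sqrt N)$.

The same gradient bound holds on the segment from $\hat U+E^\circ$ to $U^\circ$. These matrices differ only in atypical rows, so the segment has length $\tilde O(\sqrt T)$. Hence

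$$f_0(E^\circ)=\Psi_J(A^\circ,\vartheta)+\tilde O(\sqrt{NT}).\tag{12}$$

Next,

$$\nabla f_j(E)=\int_0^1\tau\,\nabla^2f_{j-1}(\tau E)R_j(E)\,d\tau+(\nabla R_j(E))^\top g_j(E).$$

Suppose that $\max_i|E_i|\le r_j$. For complex $|z|\le4$, the rows of $\tau E+zR_j(E)$ have norm at most $r_{j-1}$. Cauchy's estimate therefore bounds the first term by $G_{j-1}/4$. The Jacobian $\nabla R_j$ is block diagonal, and Cauchy's estimate bounds each block by $K/(4K)$. Thus $G_j\le G_{j-1}/2$. In particular,

$$|f_q(E^\circ)|\le2^{1-q}G_0K\sqrt N=\tilde O(1).$$

*Step 4: Telescoping.* We have $f_{j-1}(E)=f_{j-1}(0)+\langle g_j(E),E\rangle$. Summing over $j$,

$$\sum_{j<q}f_j(0)-f_0(E^\circ)=\sum_{j=1}^q\langle g_j(E^\circ),R_j(E^\circ)-E^\circ\rangle-f_q(E^\circ).$$

Also $\|g_j(E^\circ)\|_F\le G_{j-1}$. By (11) and (12), it remains to show that $\langle g_j(E^\circ),\zeta_j\rangle=\tilde O(\sqrt{NT})$.

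*Step 5: Decoupling.* This quantity equals $\langle H(x),s^*(x)\rangle$, where $H$ is a real matrix supported on the columns $I_j$ with $\|H\|_F\le CL^3G_{j-1}$. By the choice of blocks, $H$ uses only outcomes at distance more than $\ell$ from $I_j$.

Use the maps of Lemma 1(a). Let $\tilde x^{(t)}$ be the state obtained by restarting from $x^{(0)}$ at time $\max(t-\ell,0)$. Let $x'$ be the chain that uses the original maps at times in $\bigcup_{t\in I_j}[t-\ell,t]$ and independent copies elsewhere. Then $x'$ has the law of $x$ and is independent of $H(\tilde x)$. On $\mathcal E$, we have $\tilde x=x$, and $s^*(x')=s^*(x)$ on the columns $I_j$. Since $s^*$ is noise,

$$\mathbb P\big(\mathcal E\cap\{|\langle H,s^*\rangle|>C\sqrt u\,\|H\|_F\}\big)\le2e^{-u}.$$

The event $\mathcal E$ is the same for the whole family. A union bound with $u=\tilde O(T)$ finishes the proof. ∎

## C Proof of Theorem 1

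Let $\mathbb V$ be the set of column spaces of $T\times k$ grid matrices with entries in $[-1,1]$. It is a small family.

Factor $A^*$ through an orthonormal basis of its row space. Round this basis and $\vartheta^*$ toward zero to the grid. Every local field changes by $O(N^{-19})$. So the trajectory law, under any intervention, changes by $O(N^{-17})$ in total variation. In this appendix and the next, we may therefore assume that $\vartheta^*$ is on the grid and that the rows of $A^*$ lie in some $\mathcal V^*\in\mathbb V$. This at most doubles $B$ and $\mu$.

We use two lemmas, proved in Appendix G.

**Lemma 3.** *Let $\mathcal V_0,\mathcal V_1\in\mathbb V$, $S\subseteq[T]$ and $0<\lambda'\le1$. One can delete $O(L/\lambda')$ elements of $S$ so that the restriction of $\mathcal V_0+\mathcal V_1$ to the remaining elements has a projector with diagonal at most $\lambda'$.*

For each pair, apply this with $S=[T]$ and $\lambda'=\lambda$. Call the remaining set $\mathcal T$ and the restricted space $\bar{\mathcal V}$. Only $\exp(\tilde O(1))$ sets $\mathcal T$ can occur.

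**Lemma 4.** *For each pair there is a deterministic matrix $W$, supported on the columns $\mathcal T$, whose rows are orthogonal to $\bar{\mathcal V}$. It satisfies $\|W\|_{\max}=\tilde O(1)$ and $\langle W,Z\rangle\ge cNT$. W.h.p., $\langle W,s^*\rangle=\tilde O(NT\varepsilon_Z)$ for all pairs.*

*Step 1: Three statistics.* Let $\Psi^\beta=\Psi^F$ with $F(A)=\langle W,A\rangle$, and let

$$\Psi^\xi=\sum_{t\in\mathcal T}\sum_{i<j}\gamma_{ij}x_{it}x_{jt}\,\omega_{ijt},\qquad\Psi^\eta=\sum_{t:\ t,t-1\in\mathcal T}\ \sum_is_{it}s_{i,t-1},$$

where $\omega_{ijt}=\exp(-x_{it}h_{it}-x_{jt}h_{jt}+\xi\gamma_{ij}x_{it}x_{jt})$. This weight is a two-site form of interaction screening [16].

The factor $\omega^*_{ijt}$ cancels every term of the time-$t$ energy that involves $i$ or $j$. Condition on the past and on the other outcomes at time $t$. Then $x_{it}\omega^*_{ijt}$, $x_{jt}\omega^*_{ijt}$ and $x_{it}x_{jt}\omega^*_{ijt}$ all have mean zero. It follows that, at $\theta^*$, the statistic $\Psi^\xi$ and its derivatives in $A,\beta,\eta$ are centered, while

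$$\mathbb E\,\partial_\xi\Psi^\xi(\theta^*)=-\sum_{t\in\mathcal T}\sum_{i<j}\gamma_{ij}^2\,\mathbb E\omega^*_{ijt}\asymp-NT.$$

The conditional means of $s^*$ and $s'^*$ show that, at $\theta^*$, the statistic $\Psi^\eta$ and its derivatives in $A,\beta$ are centered. Each summand has expected $\eta$-derivative $-\mathbb E[x_{i,t-1}s^*_{i,t-1}]=-1$.

For both statistics, the oscillations of the $A$-gradient are bounded by entries of $C(I+|\Gamma|+|\Gamma|^2)$, where $|\Gamma|=(|\gamma_{ij}|)$. They vanish beyond time lag two. The same holds for partial sums, so both statistics are orthogonal. Their values and $\vartheta$-gradients at $\theta^*$ have bounded oscillations. By Lemma 1(b), these are w.h.p. within $\tilde O(\sqrt{NT})$ of their means, for every $\mathcal T$.

The statistic $\Psi^\beta$ is orthogonal by Lemma 2. By (3),

$$\partial_\beta\Psi^\beta(\theta^*)=-\langle W,Z\rangle+\langle W\circ Z,1+s'^*\rangle=-\langle W,Z\rangle+\tilde O(T\sqrt N).$$

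Put $\boldsymbol\Psi=(\Psi^\xi,\Psi^\eta,\Psi^\beta)$. We have shown that

$$(NT)^{-1}\nabla_\vartheta\boldsymbol\Psi(\theta^*)=-\mathsf J+\tilde O(T^{-1/2}),\tag{13}$$

where $\mathsf J$ is lower triangular, with diagonal at least $c$ and entries $\tilde O(1)$. Thus $\|\mathsf J^{-1}\|_{\rm op}=\tilde O(1)$.

*Step 2: The estimator.* For each pair, take as frame an orthonormal basis of $\bar{\mathcal V}$, extended by zero. Let $(\hat{\mathcal V},\hat\vartheta)$ minimize

$$\max_{\mathcal V_1\in\mathbb V}|\mathcal D[\boldsymbol\Psi]|$$

over $\mathcal V_0\in\mathbb V$ and grid points $\vartheta$ within $L/\sqrt T$ of the MPLE. By Fact 1, $\vartheta^*$ is a candidate, and every candidate has $|\Delta|\le2L/\sqrt T$.

Suppose that either member of the pair is $\mathcal V^*$. Then $\langle W,A^*\rangle=0$. The matrix equal to $A^*$ on $\mathcal T$ and to zero elsewhere is a target with $\mathrm{err}=|\Delta|$. The statistics involve only the columns of $A$ in $\mathcal T$, so we may use (7) with $D=0$. Proposition 1, Lemma 4 and (13) give

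$$(NT)^{-1}\mathcal D[\boldsymbol\Psi]=-\mathsf J\Delta+\tilde O\big(\varepsilon_Z+|\Delta|/\sqrt T\big).\tag{14}$$

At $(\mathcal V^*,\vartheta^*)$, the objective is therefore $\tilde O(NT\varepsilon_Z)$. It is no larger at the minimizer. Apply (14) to the minimizer, with $\mathcal V_1=\mathcal V^*$. This yields $|\hat\vartheta-\vartheta^*|=\tilde O(\varepsilon_Z+|\hat\vartheta-\vartheta^*|/\sqrt T)$. The last term can be absorbed into the left side. ∎

## D Proof of Theorem 2

Let $F=\sum_t(M_t^{\mathbf z_1}-M_t^{\mathbf z_0})$, with $M_t$ as in Lemma 1(c) under the two interventions. By Lemma 1(a), $F(\theta^*)=NT\cdot\mathrm{GTE}+O(1)$. Each column of $A$ appears in at most $\ell$ terms, so $\Psi^F$ is orthogonal by Lemma 2. Since $s^*$ is noise, w.h.p.

$$\Psi^F(\theta^*)=NT\cdot\mathrm{GTE}+\tilde O(\sqrt{NT}).\tag{15}$$

Take $\vartheta=\hat\vartheta$ from Theorem 1. This is allowed because Proposition 1 holds uniformly over the grid.

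*Part (b).* Let $\tilde A$ be the MPLE, and output $\Psi^F(\tilde A,\hat\vartheta)/(NT)$. The matrix $\tilde A-A^*$ has rank at most $2k$. So (2) and (3) give $\langle\nabla_A\Psi^F(\theta^*),\tilde A-A^*\rangle=\tilde O(N)$. By (4),

$$\Psi^F(\tilde A,\hat\vartheta)=\Psi^F(\theta^*)+\tilde O(N+NT\varepsilon_Z).$$

Together with (15), this proves (b).

*Part (a), Step 1: Frames.* Restrict $\mathbb V$ to its incoherent members. The sum of two incoherent spaces need not be incoherent, so we must fill in the times deleted by Lemma 3.

For a pair $(\mathcal V_0,\mathcal V_1)$, extend each $\bar a\in\bar{\mathcal V}$ to $[T]$ as follows. Project $\bar a$ onto the restriction of $\mathcal V_0$ to $\mathcal T$. Take the element $w\in\mathcal V_0$ having this restriction, and use its entries on $\mathcal T^c$.

Since $\mu|\mathcal T^c|/T\le1/2$, the element $w$ is unique and $|w|\le\sqrt2|\bar a|$. The extension is thus linear, and its new entries are at most $\sqrt{2\mu/T}\,|\bar a|$. Extending an orthonormal basis of $\bar{\mathcal V}$ gives a frame.

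If either space is $\mathcal V^*$, restrict the rows of $A^*$ to $\mathcal T$ and extend them. The result has entries at most $B\sqrt{2\mu}$. It is a target with $\mathrm{err}=|\Delta|=\tilde O(N^{-1/2})$. If $\mathcal V_0=\mathcal V^*$, this target is $A^*$ itself. For all these pairs, the error in (6) is at most some $\tau=\tilde O(\sqrt{NT})$.

*Step 2: Selection.* Write $\hat F(\mathcal V_0,\mathcal V_1)=\mathcal D[\Psi^F]$ and $\hat\varphi(\mathcal V_0,\mathcal V_1)=\mathcal D[\varphi]$. Let $\hat{\mathcal V}$ minimize, over $\mathcal V_0$,

$$\max_{\mathcal V_1}\Big\{\hat\varphi(\mathcal V_0,\mathcal V_1)+\big|\hat F(\mathcal V_0,\mathcal V_1)-\hat F(\mathcal V_0,\mathcal V_0)\big|\Big\}.$$

Output $\hat F(\hat{\mathcal V},\hat{\mathcal V})/(NT)$.

At $\mathcal V_0=\mathcal V^*$, the objective is at most $\varphi(A^*,\hat\vartheta)+3\tau$. Let $A^*+D$ be the target of the pair $(\hat{\mathcal V},\mathcal V^*)$. By minimality and (6),

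$$\varphi(A^*+D,\hat\vartheta)-\varphi(A^*,\hat\vartheta)+\big|\hat F(\hat{\mathcal V},\mathcal V^*)-\hat F(\hat{\mathcal V},\hat{\mathcal V})\big|\le4\tau.\tag{16}$$

The matrix $D$ belongs to a small family, and $\sqrt{NT}|\Delta|=\tilde O(\sqrt T)$. So (3) and (4) give $\langle\nabla_A\varphi(A^*,\hat\vartheta),D\rangle=\tilde O(\sqrt T\|D\|_F)$. The function $\varphi$ is strongly convex in $A$ on $\mathcal K$. Hence the first difference in (16) is at least $c\|D\|_F^2-\tilde O(T)$.

It follows that both $\|D\|_F^2$ and the absolute value in (16) are $\tilde O(\sqrt{NT})$. By (6) and (7),

$$\hat F(\hat{\mathcal V},\hat{\mathcal V})=\Psi^F(A^*+D,\hat\vartheta)+\tilde O(\sqrt{NT})=\Psi^F(\theta^*)+\tilde O(NT\varepsilon_Z).$$

Equation (15) completes the proof. ∎

## E Proof of Theorem 3

For strong factors, we replace the search over subspaces by an iteration.

*Step 1: A convex start.* For each admissible $\vartheta$ in a net of mesh $1/N$, minimize $\varphi(A,\vartheta)+C\sqrt N\|A\|_{\rm nuc}$ over $\|A\|_{\max}\le B$. Truncate the solution to rank $k$.

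At the net point nearest to $\vartheta^*$, w.h.p. $\|\nabla_A\varphi(A^*,\vartheta)\|_{\rm op}=O(\sqrt N)$. The loss is strongly convex. The standard nuclear-norm bound [17] says that, when the penalty coefficient is at least twice this operator norm, the Frobenius error is $O(\sqrt k)$ times that coefficient. So the solution and its truncation are within $O(\sqrt N)$ of $A^*$.

If a matrix has bounded entries and $\sigma_k\gtrsim\sqrt{NT}$, its top $k$ right singular vectors have entries $O(T^{-1/2})$. Hence this truncation has entries bounded by a constant $B_1$. By Taylor's formula, its loss is at most $\varphi(\theta^*)+O(N)$.

Among all truncations bounded by $B_1$, let $(\tilde A,\tilde\vartheta)$ have the smallest loss. By Fact 1, it satisfies (2).

*Step 2: Localization.* Let $\tilde Q\in\mathbb R^{T\times k}$ be $\sqrt T$ times the right singular vectors of $\tilde A$, rounded to the grid. Put

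$$P(A)=A\tilde Q/T,\qquad\tilde P=P(\tilde A),\qquad P^*=P(A^*).$$

The matrices $\tilde Q$, $\tilde P$ and $P^*$ have bounded rows. By (2), $\|\tilde P-P^*\|_F\le C\sqrt{NL/T}$, and both have singular values of order $\sqrt N$. Hence $A^*=P^*Q^{*\top}$ for a matrix $Q^*$ with bounded rows and $\tilde Q^\top Q^*=TI$.

For each $t$, minimize the time-$t$ loss over columns of the form $\tilde Pu$ with $|u|\le C$, using $\tilde\vartheta$. This loss is $cN$-strongly convex. Its gradient at the $t$-th row of $Q^*$ is at most $|P^{*\top}y^*_{\cdot t}|+CN\sqrt{L/T}$. The first term is w.h.p. $O(\sqrt{NL})$, since the column space of $P^*$ is that of $A^*$. The minimizers therefore form a matrix $Q^0$ with $\|Q^0-Q^*\|_{\max}\le C\sqrt{L/T}$.

We start from $(Q^0,\tilde\vartheta)$ and iterate inside the coordinatewise box of radius $L/\sqrt T$ around it. This box contains $(Q^*,\vartheta^*)$. Every iterate $(Q,\vartheta)$ is clipped to the box and rounded to the grid. Clipping increases no coordinate error. Define

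$$e_Q=\|Q-Q^*\|_1/T,\qquad\mathsf r=(NT)^{-1/2}+(|\Delta|+e_Q)/\sqrt T.$$

Use the frame $\mathcal T=[T]$, $V=Q(Q^\top Q)^{-1/2}$, with target $P^*Q^\top$. Then $\mathrm{err}\le C(|\Delta|+e_Q)$ and $\|D\|_F^2\le\|D\|_{\max}\|D\|_1=\tilde O(N\sqrt Te_Q)$. Proposition 1 gives

$$\mathcal D[\Psi]=\Psi(\theta^*)+\nabla_\vartheta\Psi(\theta^*)\cdot\Delta+\tilde O(NT\mathsf r).\tag{17}$$

Each frame, target and statistic below is specified by $O(T)$ bounded grid numbers. They thus lie in a small family, and the data can be reused.

*Step 3: Updating $Q$.* For bounded $w\in\mathbb R^{T\times k}$, the functional

$$F_w(A)=\langle A^\top P(A),w\rangle=\frac1T\sum_{t,t'}(w_t\cdot\tilde Q_{t'})\sum_i\alpha_{it}\alpha_{it'}$$

satisfies Lemma 2. By linearity, $\mathcal D[\Psi^{F_w}]=N\langle\hat S,w\rangle$ for an observable matrix $\hat S$. Put $S^*=A^{*\top}P^*/N$. Applying (17) and (3) to all sign matrices $w$ gives

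$$\|\hat S-S^*\|_1/T=\tilde O(N^{-1/2}+|\Delta|+\mathsf r).$$

We have $Q^*=S^*(\tilde Q^\top S^*/T)^{-1}$, and $\tilde Q^\top S^*/T=P^{*\top}P^*/N$ is well conditioned. So the update $Q^+=\hat S(\tilde Q^\top\hat S/T)^{-1}$ satisfies

$$e_Q^+=\tilde O(N^{-1/2}+|\Delta|+\mathsf r).\tag{18}$$

*Step 4: Updating $\vartheta$.* Let $H=Z^\top\tilde P(\tilde P^\top\tilde P)^{-1}$, rounded to the grid. Define $H^*$ from $P^*$ in the same way, without rounding. Both are bounded, and $\|H-H^*\|_{\max}=\tilde O(T^{-1/2})$. Let $\Pi_Q$ project onto the column space of $Q$. Its entries are $O(1/T)$. Put

$$F(A)=\big\langle(Z-P(A)H^\top)(I-\Pi_Q),A\big\rangle,\qquad Z_\perp=(Z-P^*H^{*\top})(I-\Pi_{Q^*}).$$

The functional $F$ is a linear form with bounded weights minus some $F_w$, so Lemma 2 applies. The matrix $Z_\perp$ is $Z$ with the column and row spaces of $A^*$ projected out. It is deterministic, and Assumption 3 gives $\langle Z_\perp,Z\rangle=\|Z_\perp\|_F^2\ge\nu NT$.

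Since $A^*(I-\Pi_Q)=-D(I-\Pi_Q)$,

$$F(A^*)=\big\langle P^*(H^*-H)^\top,A^*(I-\Pi_Q)\big\rangle=\tilde O(N\sqrt Te_Q).$$

Also,

$$\nabla F(A^*)=(Z-P^*H^\top)(I-\Pi_Q)-A^*(I-\Pi_Q)H\tilde Q^\top/T$$

is entrywise within $\tilde O(T^{-1/2})$ of $Z_\perp$. Apply (3) to the difference, and the sub-Gaussian bound to $Z_\perp$ itself. This gives $\langle\nabla F(A^*),s^*\rangle=\tilde O(\sqrt{NT})$ and $\partial_\beta\Psi^F(\theta^*)=-\|Z_\perp\|_F^2+\tilde O(N\sqrt T)$.

Take $\boldsymbol\Psi=(\Psi^\xi,\Psi^\eta,\Psi^F)$. By (17) and Step 1 of Appendix C,

$$(NT)^{-1}\mathcal D[\boldsymbol\Psi]=-\mathsf J\Delta+\tilde O(\mathsf r),\tag{19}$$

where $\mathsf J$ is lower triangular, with diagonal in $[c,C]$ and entries $\tilde O(1)$. Update $\vartheta^+=\vartheta+\mathcal D[\boldsymbol\Psi]/(CNT)$.

*Step 5: Convergence.* Let $\mathbf e=(|\Delta_\xi|,|\Delta_\eta|,|\Delta_\beta|,e_Q)^\top$. By (18) and (19), coordinatewise,

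$$\mathbf e^+\le\mathsf M\mathbf e+\tilde O(\mathsf r)+\big(0,0,0,\tilde O(N^{-1/2})\big)^\top.$$

Here $\mathsf M$ is a fixed lower triangular matrix with diagonal at most $1-c$ and entries $\tilde O(1)$. After the coordinates are rescaled by powers of $L$, it contracts by a factor $1-c/2$. The part of $\mathsf r$ that depends on $\mathbf e$ perturbs this factor by $\tilde O(T^{-1/2})$.

After $O(L)$ steps, therefore, $|\mathbf e|=\tilde O(N^{-1/2})$. From then on $\mathsf r=\tilde O((NT)^{-1/2})$. After $O(L)$ further steps, the first three coordinates give $|\Delta|=\tilde O((NT)^{-1/2})$. Applying (17) to the statistic in (15) gives the same accuracy for the GTE.

*Step 6: Running time.* Draw $N^2$ colorings in advance, and let each frame use the first that satisfies (5). W.h.p. one exists for every frame in the family.

The pilots solve convex problems in $k$ variables, and approximate solutions still satisfy (9). For the replacement rule, the proof needs only that $R_{ji}$ is kept when its maximum is below $K/2$ and replaced when its maximum exceeds $K$. A net with $L^{O(k)}$ points distinguishes these cases.

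Let $\tau$ be uniform on $[0,1]$ and let $u$ be uniform on the unit circle. Cauchy's formula gives

$$f_j(E)=\tfrac14\,\mathbb E\big[\bar u\,f_{j-1}(\tau E+4uR_j(E))\big].$$

Iterating expresses $f_j(0)$ as the mean of a polynomially bounded variable that needs one evaluation of $f_0$. Polynomially many samples give accuracy $1/N$, which is negligible in (17).

All the statistics are explicit except for $M_t$ and its derivatives. Derivatives reduce to finite differences, so it remains to evaluate $M_t$ at points with $\|\operatorname{Im}A\|_{\max}=O(L^{-7})$. By Lemma 1(c), the function $z\mapsto M_t(\operatorname{Re}A+z\operatorname{Im}A,\vartheta)$ is holomorphic and bounded by $2N$ on $|z|\le L$. Interpolate it at $\lceil L\rceil$ equally spaced points of $[-1,1]$. At $z=\sqrt{-1}$, the interpolation error is at most $CN(C/L)^L$, and the interpolation weights are $e^{O(L)}=N^{O(1)}$. So inverse-polynomial accuracy at real parameters suffices. Gibbs sampling provides this in polynomial time, by the proof of Lemma 1(a). ∎

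## F Proof of Theorem 4

In (a)–(c), take $\xi=\eta=0$. If two priors give the same law for the data, the risk is at least half the difference of their mean effects. We use this in (b) and (c).

(a) Fix $A$, and compare $\beta=0$ with $\beta=1/(2\sqrt{NT})$. The Kullback–Leibler divergence is at most $1/8$, and the effects differ by at least $c/\sqrt{NT}$. Apply Le Cam's two-point bound.

(b) Let $\beta=1/2$. Let $A$ vanish outside its first column, and put $\alpha_{i1}=w_i-z_{i1}/2$. Under one prior, $w_i=0$. Under the other, the $w_i$ are independent and uniform on $\{\pm1/2\}$. The first outcomes are independent fair signs in both cases. The mean effects differ by

$$\frac1T\Big|\tanh1-\tfrac12\big(\tanh\tfrac12+\tanh\tfrac32\big)\Big|\ge\frac cT.$$

(c) Let $\beta=1/2$ and $\alpha_{it}=u_i\in[1/2,1]$. The success probability $p$ of an untreated unit ranges over a fixed interval. Its success probability under treatment is $\psi(p)=bp/(1+(b-1)p)$, where $b=e^2$.

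Put $n=T+1$, and take equally spaced points $p_0,\dots,p_n$ spanning the interval. The weights $2^{1-n}\binom nj$, on even $j$ and on odd $j$, define two priors with the same moments up to degree $T$. Use them independently for the never-treated units, and fix $u_i$ for the others. The two laws of the data are then equal.

By the mean value theorem for finite differences, the two means of $\psi$ differ by at least $2^{1-n}(c/n)^n\min|\psi^{(n)}|$. Since $|\psi^{(n)}|\ge c^nn!$, this is at least $e^{-CT}$.

(d) Let $\Gamma$ be the normalized adjacency matrix of a regular graph whose second eigenvalue is at most $\epsilon$. For all large $N$, such graphs exist with degree depending only on $\epsilon$ [18]. Write $S=\sum_ix_i$ for one period.

Since $\xi>1$, the Gibbs variational principle with product measures shows that the zero-field partition function is at least $2^Ne^{c_0N}$, with $c_0=c_0(\kappa)>0$. Configurations with $|S|\le\epsilon N$ have total weight at most $2^Ne^{\xi\epsilon N}$. Choose $\epsilon<c_0/\xi$. Then $\operatorname{Var}S\ge cN^2$ at zero field.

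Take $\alpha_{it}=\beta+a$, where $\beta\in[1/4,1/2]$ and $a\in\{0,b/N\}$ for a small constant $b$. Untreated units have field $a$, and treated units have field $2\beta+a$. Moving $a$ within $[0,b/N]$ changes each one-period density, and hence each variance, by a bounded factor. So the two values of $a$ give mean outcomes under $\mathrm{do}(-\mathbf 1)$ that differ by at least $cb$.

Now set $a=0$. If $i$ and $j$ are neighbors, then $\tanh h_j-cx_i$ is an increasing function of the outcomes. The FKG inequality gives

$$\operatorname{Cov}(x_j,S)\ge\operatorname{Cov}(\tanh h_j,S)\ge c\operatorname{Cov}(x_i,S)\ge0.$$

Hence $\partial_\beta\mathbb ES\ge c\operatorname{Var}S$ whenever every unit has a treated neighbor. Integrate over $\beta$. For some $\beta$, the variances in the observed periods sum to $O(NT)$, and the variance under $\mathrm{do}(\mathbf 1)$ is $O(N)$.

At this $\beta$, the two values of $a$ have divergence $O(b^2T/N)=O(b^2)$. Their mean outcomes under $\mathrm{do}(\mathbf 1)$ differ by $O(1/N)$. Their effects therefore differ by at least $cb$, and Le Cam's bound applies. ∎

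## G Auxiliary Lemmas

### G.1 Proof of Lemma 1

Put $\kappa'=\kappa/4$. The arguments for real parameters need only $|\xi|+|\eta|\le1-\kappa'$, which implies $|\eta|/(1-|\xi|)\le1-\kappa'$. Write $\Lambda=(1+\tanh)/2$.

*(a)* Define $\Phi_t$ by coupling from the past [19], with systematic heat-bath sweeps. Use the same uniform variables for every input, and independent variables for different $t$.

Call a site *undecided* if the runs from different starting states disagree there. The function $\Lambda$ is $1/2$-Lipschitz. So an update leaves site $i$ undecided with conditional probability at most

$$|\xi|\sum_j|\gamma_{ij}|\mathbf 1\{j\text{ undecided}\}+|\eta|\mathbf 1\{i\text{ undecided in the input}\}.$$

Suppose that each input site is undecided with probability at most $p$. By induction, after $n$ sweeps each site is undecided with probability at most $|\xi|^n+|\eta|p/(1-|\xi|)$. Each map thus multiplies $p$ by at most $1-\kappa'$. Take $\ell=CL$, and use a union bound over sites and times.

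*(b)* We use two standard results for an Ising model with couplings $\xi\Gamma$, where $|\xi|\le1-\kappa'$. Let $\Omega=\sum_{n\ge0}(|\xi||\Gamma|)^n$, and let $\delta(g)$ be the vector of oscillations of a function $g$.

- Changing the field at site $i$ by $b$ changes $\mathbb Eg$ by at most $\frac12|b|(\Omega\,\delta(g))_i$. This is Dobrushin's comparison theorem [20].
- The variable $g-\mathbb Eg$ is sub-Gaussian with variance proxy $C|\delta(g)|^2$ [21, Theorem 4.3].

Let $f^{(t)}=\mathbb E[f\mid x^{(1)},\dots,x^{(t)}]$. Let $d_t$ and $\delta_t$ be the oscillation vectors of $f^{(t)}$ and $f$ in the time-$t$ outcomes. By the Markov property, the oscillations of $f^{(t+1)}$ at time $t$ are at most $\delta_t$. The comparison theorem then gives

$$d_t\le\delta_t+|\eta|\,\Omega\,d_{t+1}.\tag{20}$$

The matrix $|\eta|\Omega$ has norm at most $1-\kappa'$ on both $\ell_2$ and $\ell_\infty$. Hence $\sum_t|d_t|^2\le\kappa'^{-2}\sum_t|\delta_t|^2$. Multiplying the conditional moment generating function bounds for $f^{(t)}-f^{(t-1)}$ proves (b).

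For $f=\sum_ix_{it}$, (20) gives $\|d_u\|_{\max}\le2$ for all $u\le t$. One more use of the comparison theorem yields

$$\|\nabla_AM_t\|_{\max}\le C\quad\text{at real parameters}.\tag{21}$$

*(c)* Analyticity under weak dependence is classical for equilibrium models [22], and complex transition kernels are used in [23]. We give a direct argument for the chain.

For a function of the space-time outcomes, let $\partial_jf$ be the difference between its values at $x_j=1$ and $x_j=-1$. Write $\partial_S=\prod_{j\in S}\partial_j$, and define

$$c_S(f)=\max_x|\partial_Sf|,\qquad\|f\|_\epsilon=\sum_S\epsilon^{|S|}c_S(f).$$

A heat-bath update at a site $v$ acts by $\mathsf K_vf=f|_{x_v=-1}+p\,\partial_vf$, where $p=\Lambda(h_v)$ does not depend on $x_v$. Allow $\theta$ to be complex, in the $c$-neighborhood of $\mathcal A$. Put $w_\emptyset=\max_x\operatorname{dist}(p,[0,1])$, and put $w_R=c_R(p)$ for $R\ne\emptyset$.

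If $v\in S$, then $c_S(\mathsf K_vf)=0$. Otherwise, the discrete product rule gives

$$c_S(\mathsf K_vf)\le c_S(f)+\sum_{R\subseteq S}w_R\,c_{(S\setminus R)\cup\{v\}}(f).$$

Indeed, the terms in which $p$ is not differenced form a convex combination of two values of $\partial_Sf$, up to an error $w_\emptyset c_{S\cup\{v\}}(f)$. Summing over $S$ shows that $\|\mathsf K_vf\|_\epsilon\le\|f\|_\epsilon$ whenever $\sum_R\epsilon^{|R|}w_R\le\epsilon$.

The coefficients $J_{vj}$ of the outcomes in $h_v$ satisfy $\sum_j|J_{vj}|\le1-\kappa'$, and $|\operatorname{Im}h_v|\le4c$. On this strip, $|\Lambda'|\le\frac12+O(c)$ and $|\Lambda^{(n)}|\le Cn!$. For nonempty $R$, we have $w_R\le\sup|\Lambda^{(|R|)}|\prod_{j\in R}2|J_{vj}|$. Therefore

$$\sum_R\epsilon^{|R|}w_R\le O(c)+(1-\kappa')(1+O(c))\epsilon+O(\epsilon^2).$$

This is at most $\epsilon$ if we choose first $\epsilon\le1/2$ and then $c$ small enough.

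Replace each transition by $n$ sweeps. The resulting approximation of $M_t$ is holomorphic and bounded by $\|\sum_ix_{it}\|_\epsilon\le2N$. As $n\to\infty$, it converges to $M_t$ at real parameters. Vitali's theorem gives the extension. Cauchy's estimate bounds all its first derivatives by $CN$ on the $c/2$-neighborhood.

Finally, take $\theta$ in the $2\rho$-neighborhood and consider

$$g(z)=\frac{\partial M_t}{\partial\alpha_{iu}}(\operatorname{Re}\theta+z\operatorname{Im}\theta),\qquad|z|\le L.$$

This function is bounded by $CN$ on the disc. By (21), it is bounded by $C$ on the real diameter. In the upper half-disc, the semicircle has harmonic measure $O(1/L)$ at $\sqrt{-1}$. The two-constants theorem gives $|g(\sqrt{-1})|\le C\cdot N^{O(1/L)}=O(1)$. ∎

### G.2 Proof of Lemma 3

This is an outlier removal argument in the style of [24]. The space $\mathcal V_0+\mathcal V_1$, restricted to $S$, is spanned by the columns of an integer matrix $X$ with $2k$ columns and entries at most $N^{20}$.

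While the projector has a diagonal entry above $\lambda'$, delete that row of $X$. The product of the nonzero eigenvalues of $X^\top X$ is always a positive integer of size $N^{O(k)}$. By the matrix determinant lemma, a deletion either lowers the rank or multiplies this product by at most $1-\lambda'$. So there are $O(L/\lambda')$ deletions at each of at most $2k$ positive ranks. ∎

### G.3 Proof of Lemma 4

*Any design.* We first show that $\|Z-M\|_1\ge cNT$ whenever $\operatorname{rank}M\le2k$. Suppose that $\|Z-M\|_1\le\epsilon NT$. Using an Auerbach basis of the row space, write $M=PQ^\top$, where each column of $Q$ has $\ell_1$ norm $T$ and $|P_{il}|\le\|M_i\|_1/T$.

Set to zero the rows of $M$ with $\|M_i\|_1>2T$, of which there are at most $\epsilon N$. Also set to zero the columns with $\max_l|Q_{tl}|>\epsilon^{-1/2}$, of which there are at most $2k\sqrt\epsilon\,T$. The resulting matrix $M'$ has rank at most $2k$ and entries at most $4k\epsilon^{-1/2}$. Hence $\|Z-M'\|_F^2\le Ck\sqrt\epsilon\,NT$, and Assumption 3 forces $\epsilon\ge c$.

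Removing the columns $\mathcal T^c$ lowers the $\ell_1$ distance by only $\tilde O(N)$. Linear programming duality now gives a suitable $W$ with entries in $[-1,1]$. By (3), $\langle W,s^*\rangle=\tilde O(T\sqrt N)$ for all pairs.

*Overlap.* Apply Lemma 3 to $S=\mathcal T$ with $\lambda'=\min(1,CL/|S|)$. At least half of $S$ remains, and the projector on the remaining set has absolute column sums $O(L)$. Repeat on the deleted set. This partitions $\mathcal T$ into $O(L)$ parts.

Let $\Pi$ be the block-diagonal sum of their projectors and the identity on $\mathcal T^c$. It is an orthogonal projector of rank $\tilde O(1)$. It fixes $\bar{\mathcal V}$ and has absolute column sums $O(L)$. Set $W=W_0(I-\Pi)$. Then $\|W\|_{\max}=O(L)$, and

$$|\langle W_0\Pi,Z\rangle|\le\operatorname{rank}(\Pi)\,\|W_0\|_{\rm op}\|Z\|_{\rm op}=\tilde O(N\sqrt T).$$

So $\langle W,Z\rangle\ge cNT$. Moreover,

$$|\langle W,s^*\rangle|\le|\langle W_0,s^*\rangle|+\operatorname{rank}(\Pi)\,\|W_0^\top s^*\|_{\rm op}.$$

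The matrix $W_0^\top s^*$ is $T\times T$, so a net argument bounds its norm w.h.p. by $C\|W_0\|_{\rm op}\sqrt T$. The right side is therefore $\tilde O(\sqrt{NT})$ for all pairs.

*Cohorts.* Let $P$ and $Q$ contain the top $2k+1$ left and right singular vectors of $Z$. Their rows have norms $O(N^{-1/2})$ and $O(T^{-1/2})$, respectively. Since $\dim\bar{\mathcal V}\le2k$, there is a unit vector $a$ such that the restriction of $Qa$ to $\mathcal T$ is orthogonal to $\bar{\mathcal V}$. Set

$$W=\sqrt{NT}\,(Pa)(\mathbf 1_{\mathcal T}\circ Qa)^\top.$$

Its entries are bounded, and $\langle W,Z\rangle\ge\nu NT-\tilde O(N)$. Finally,

$$|\langle W,s^*\rangle|\le\sqrt{NT}\,\big\|P^\top s^*\operatorname{diag}(\mathbf 1_{\mathcal T})\,Q\big\|_{\rm op}.$$

The matrix on the right has constant size and depends on the pair only through $\mathcal T$. A union bound over the $\exp(\tilde O(1))$ possible sets shows that its norm is w.h.p. $\tilde O(1)$. ∎
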